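# Worst-Case Training Cost of Binary Classification for Sources with Unlabeled Subclasses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kuramata and Yagi determined the maximum type-I error exponent of binary classification for a source with $s$ subclasses, given a test sequence of length $n$ and a labeled training sequence of length $\gamma n$ from each subclass. Their exponent does not depend on the subclass weights $v$. We determine how far this result extends when the labels are removed. The classifier sees the test sequence and then reads adaptively from independent outputs of the mixed source. In the worst case over finite alphabets and sources, $(c+o(1))\,nH(v)/\min_i v(i)$ training symbols are necessary and sufficient to retain the labeled exponent, where $o(1)$ vanishes as the entropy $H(v)$ tends to infinity. The constant $c$ depends only on $\gamma$ and equals $\log(1+\gamma)$ for $\gamma\le e-1$. With equal weights and the original $s\gamma n$ symbols, the worst-case fraction of the exponent that survives is asymptotically $\gamma/(\log(1+\gamma)\log s)$. For $s\ge3$, training lengths fixed in advance cannot guarantee a positive fraction at any budget linear in $n$.

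**Keywords:** binary classification; error exponent; multiple subclasses; unlabeled training sequences

## 1. Introduction

### 1.1. Background

In binary classification, one decides which of two unknown sources produced a test sequence, using training sequences from the sources. Under Gutman's criterion [1,2], the type-I error probability must decay exponentially for every pair of sources, and the type-II error probability must be small for the actual pair.

Kuramata and Yagi [3] extended this problem to sources that first draw a subclass and then emit a memoryless sequence from it. A newspaper article and its topic are their example. They showed that the maximum exponent is governed by a minimized Jensen–Shannon divergence, and that the weights of the first source play no role.

Their model supplies one training sequence from every subclass. Samples of the source itself do not come with this guarantee. A classifier that reads unlabeled articles must rule out, with exponentially small error probability, that the test sequence belongs to a topic it has missed. We ask how much additional training data this takes.

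### 1.2. Contributions

Let $v_*$ be the smallest weight of the first source, and let $H(v)$ be the entropy of its weights. We allow the classifier to decide adaptively how much of each unlabeled sequence to read.

In Theorem 1, we construct a test that does not know the subclass distributions and retains a prescribed fraction $\theta\in(0,1]$ of the labeled exponent. Its training budget is independent of the alphabet and of the distances between the distributions. In Theorem 2, we prove a matching lower bound. As $H(v)\to\infty$, the worst-case number of training symbols per test symbol is

$$\bigl(c(\gamma,\theta)+o(1)\bigr)\frac{H(v)}{v_*}.$$

Here $c(\gamma,\theta)$ is a supremum over two real variables, and it equals $\theta\log(1+\gamma)$ whenever the latter is at most one. The lower bound holds for every type-II error level below one, even for randomized tests tailored to the sources.

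Theorem 3 gives the worst-case loss in the exponent when the budget is kept at its value in [3]. Theorem 4 shows that adaptive reading cannot be dispensed with when $s\ge3$.

### 1.3. Related Work

Han and Nomura [4] treated hypothesis testing for known mixed sources. Sequential versions of Gutman's problem [5,6] assume that the origin of each training sequence is known. Vandermeulen and Scott [7] and Wei and Nguyen [8] studied identification and estimation of a mixture from unlabeled sequences of given lengths.

Our sampling model is that of quickest search [9,10] and of the most biased coin problem [11,12]. In those works, a population of proportion $v_*$ is sought against a single background distribution, at a cost of order $1/v_*$. Jamieson et al. [12] also showed a gap between adaptive and fixed lengths, which is the closest precedent for Theorem 4. Gong and Sellke [13] considered general mixtures of coins. In our problem, the background is itself a mixture on an arbitrary alphabet, and this produces the factor $H(v)$. We are not aware of an earlier result giving this factor or its constant.

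The proofs use several known ideas. Choosing an experiment from a preliminary estimate goes back to Chernoff [14]. Our stopping rules are tests of power one [15], built from nonnegative supermartingales as in [16]. Charging unproductive steps to the entropy of a hidden variable follows Russo and Van Roy [17]. The converse uses soft covering [18] with unequal weights, which is related to variable-length resolvability [19].

### 1.4. Organization

Section 2 formulates the problem. Section 3 gives the test and the matching bounds. Section 4 treats training sequences of prescribed lengths, Section 5 gives examples, and Section 6 concludes. Three lemmas are proved in the appendices.

## 2. Problem Formulation

### 2.1. Notation

Logarithms are natural, and $[z]^+=\max\{z,0\}$. The set of distributions on a finite alphabet $\mathcal X$ is $\mathcal P(\mathcal X)$, and $q_x$ is the type of a string $x$. We write $D$ for the Kullback–Leibler divergence, $D_{\rm b}$ for its binary version, and $h_{\rm b}$ for the binary entropy. The first $t$ symbols of a sequence $Y$ are denoted by $Y^t$. Stopping times are nonrandomized functions of a sequence, so a stopping time is either identically zero or always at least one.

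For $p,q\ge0$, with the usual conventions at zero, let

$$d(p,q):=p\log\frac pq-p+q,\qquad f(p):=d(p,1),$$

$$g_\gamma(p,q):=\min_{m\ge0}\{\gamma d(p,m)+d(q,m)\}=\gamma p\log\frac{(1+\gamma)p}{\gamma p+q}+q\log\frac{(1+\gamma)q}{\gamma p+q}.\tag{1}$$

The function $g_\gamma$ is continuous, nonnegative, homogeneous of degree one, and nondecreasing in $\gamma$. The generalized Jensen–Shannon divergence is

$$\mathrm{GJS}(P,Q,\gamma):=\sum_{a\in\mathcal X}g_\gamma(P(a),Q(a))=\gamma D(P\|M)+D(Q\|M),\qquad M=\frac{\gamma P+Q}{1+\gamma}.$$

Throughout, $\gamma>0$ is fixed and $\ell:=\log(1+\gamma)$.

### 2.2. Source with Multiple Subclasses

The first source has subclasses $P_1^1,\dots,P_1^s\in\mathcal P(\mathcal X)$ with positive weights $v(1),\dots,v(s)$ summing to one. As in [3], the subclasses need not be distinct. A string $y$ of any length has probability

$$P_1(y)=\sum_{i=1}^s v(i)\prod_tP_1^i(y_t).$$

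We write $\mathcal P_v(\mathcal X)$ for the set of such sources, and put

$$v_*:=\min_iv(i),\qquad H(v):=\sum_iv(i)\log\frac1{v(i)}.$$

Note that $v_*\le e^{-H(v)}$. The second source $P_2$ is defined in the same way, with subclasses $P_2^j$ and weights $w(j)$. Finally,

$$\mathrm{MGJS}(P_1,Q,\gamma):=\min_i\mathrm{GJS}(P_1^i,Q,\gamma).$$

### 2.3. System Model

A test receives a sequence $x\in\mathcal X^n$ from $P_1$ or $P_2$, independent of the training data, and outputs 1 or 2. We compare two kinds of training data.

**(I) Labeled training [3].** The test receives a sequence of length $\lceil\gamma n\rceil$ from each subclass. About $s\gamma n$ symbols come from the first source.

**(II) Unlabeled training.** There is an unlimited supply of independent infinite outputs of $P_1$. Each has its own hidden subclass, drawn according to $v$. A *test of rate $\Gamma$* sees $x$ and makes at most $\Gamma n$ requests. A request names a sequence and returns its next unread symbol. The requests and the decision may be randomized and may depend on everything seen so far.

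In (II), training data from $P_2$ may be read free of charge, with or without labels. Our test does not use them.

### 2.4. Maximum Error Exponent

For $P=(P_1,P_2)$, let $\beta_1(\phi^n|P)$ be the probability that a test $\phi^n$ outputs 2 when $x$ comes from $P_1$. Let $\beta_2(\phi^n|P)$ be the probability that it outputs 1 when $x$ comes from $P_2$.

**Definition 1** (Maximum error exponent). Let $\epsilon\in[0,1)$. A number $\lambda\ge0$ is *achievable* at $P$ if some sequence of tests satisfies the following two conditions:

- For all large $n$, $\beta_1(\phi^n|\tilde P)\le e^{-n\lambda}$ for every pair $\tilde P$ with the same alphabet and weights as $P$.
- $\limsup_n\beta_2(\phi^n|P)\le\epsilon$.

The supremum of achievable $\lambda$ is denoted by $\hat\lambda_\gamma(\epsilon)$ for labeled training, and by $\lambda^\circ_\Gamma(\epsilon)$ for unlabeled training of rate $\Gamma$.

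Theorem 2 of [3] states that

$$\hat\lambda_\gamma(\epsilon)=\sup\Bigl\{\lambda\ \Big|\ \sum_{j:\,\mathrm{MGJS}(P_1,P_2^j,\gamma)<\lambda}w(j)\le\epsilon\Bigr\}.\tag{2}$$

**Definition 2** (Minimum training rate). For $\theta\in(0,1]$, let $\Gamma^*(v,\gamma,\theta,\epsilon)$ be the infimum of the rates $\Gamma$ such that $\lambda^\circ_\Gamma(\epsilon)\ge\theta\hat\lambda_\gamma(\epsilon)$ for every finite alphabet $\mathcal X$, every $P_1\in\mathcal P_v(\mathcal X)$, and every $P_2$.

## 3. Main Result

### 3.1. A Test Using Unlabeled Training Sequences

The constant in our results is

$$c(\gamma,\theta):=\sup_{p>1,\ q>0}\frac{\theta A(p,q)-f(q)}{\log p},\qquad A(p,q):=\Bigl(1-\frac1p\Bigr)\ell q+\frac{g_\gamma(p,q)}p.\tag{3}$$

**Lemma 1.** *For $\theta\in(0,1]$, we have $\theta\ell\le c(\gamma,\theta)\le\theta\gamma$. If $\theta\ell\le1$, then $c(\gamma,\theta)=\theta\ell$.*

**Proof.** See Appendix A. ∎

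The test is assembled from plans. A *plan* consists of a number $\nu>0$, bounded stopping times $\tau_1,\dots,\tau_L$, and events $E_1,\dots,E_L$, where $E_k$ is determined by $Y^{\tau_k}$. For $r\in[0,1]^L$ and $Q\in\mathcal P(\mathcal X)$, its discriminant function is

$$F(r,Q):=\min_{\tilde P_1\in\mathcal P_v(\mathcal X)}\ \min_i\Bigl\{\nu\sum_{k=1}^LD_{\rm b}\bigl(r_k\,\|\,\tilde P_1(E_k)\bigr)+D(Q\|\tilde P_1^i)\Bigr\}.\tag{4}$$

This function is lower semicontinuous, being a minimum of a jointly lower semicontinuous function over a compact set.

At a pair $(P_1,Q)$, the *cost* of the plan is $\nu\sum_k\mathbb E_{P_1}[\tau_k]$, and its *value* is $F((P_1(E_k))_k,Q)$. Given $\Gamma$ and $\lambda$, the plan is *good* for the pair if its cost is less than $\Gamma$ and its value exceeds $\lambda$.

Identify $P_1$ with its mixing measure $\sum_iv(i)\delta_{P_1^i}$. Fix a metric for weak convergence of pairs consisting of a mixing measure and a distribution on $\mathcal X$. The pairs $(P_1,Q)$ with $P_1\in\mathcal P_v(\mathcal X)$ form a compact set. The cost and the probabilities $P_1(E_k)$ are continuous, because they are integrals of polynomials against the mixing measure. Hence the pairs for which a plan is not good form a closed set, which we call its *bad set*.

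Given a list of $J$ plans, the test runs in three steps. It outputs 1 at once if it would exceed $\Gamma n$ requests.

1. **Selection.** Read $\lceil n^{1/3}\rceil$ symbols from each of $\lceil n^{1/3}\rceil$ sequences, and let $\hat\mu$ be the empirical distribution of their types. Select a plan whose bad set is farthest from $(\hat\mu,q_x)$. An empty set is at infinite distance.
2. **Reading.** For each $k$, read $N=\lceil\nu n\rceil$ fresh sequences up to time $\tau_k$. Let $\hat r_k$ be the fraction of them for which $E_k$ occurs.
3. **Decision.** Output 2 if and only if

$$F(\hat r,q_x)\ge\lambda+\frac1n\log\bigl(J(N+1)^L(n+1)^{|\mathcal X|}\bigr).\tag{5}$$

**Theorem 1.** *For every $\theta\in(0,1]$ and $\eta>0$, there is a constant $C=C(\gamma,\theta,\eta)$ with the following property. Fix $\mathcal X$, $v$, and $0\le\lambda<\theta\lambda_0$, and let*

$$\Gamma=\frac{(c(\gamma,\theta)+\eta)H(v)+C}{v_*}.\tag{6}$$

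*Then there is a finite list of plans, depending only on these parameters, such that the above test satisfies, for every $P_1\in\mathcal P_v(\mathcal X)$ and every $P_2$,*

$$\beta_1(\phi^n|P)\le e^{-n\lambda}\quad\text{for all }n,\tag{7}$$

$$\limsup_{n\to\infty}\beta_2(\phi^n|P)\le\sum_{j:\,\mathrm{MGJS}(P_1,P_2^j,\gamma)<\lambda_0}w(j).\tag{8}$$

**Proof.** See Section 3.3.1. ∎

### 3.2. Minimum Training Rate

The leading term of (6) cannot be improved.

**Theorem 2.** *Fix $\gamma>0$ and $\theta\in(0,1]$. As $H(v)\to\infty$, uniformly in $v$ and $\epsilon\in[0,1)$,*

$$\Gamma^*(v,\gamma,\theta,\epsilon)=\bigl(c(\gamma,\theta)+o(1)\bigr)\frac{H(v)}{v_*}.\tag{9}$$

*In particular, for equal weights, $\theta=1$, and $\gamma\le e-1$, we have $\Gamma^*\sim\log(1+\gamma)\,s\log s$ as $s\to\infty$.*

**Proof.** See Section 3.3. ∎

**Remark 1.** The two factors in (9) have different origins. On the order of $n\lambda/v_*$ sequences must be opened to make missing a subclass exponentially unlikely. In the worst case, each must then be read until it has revealed about $H(v)$ nats about its label, on average.

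**Remark 2.** For any fixed accuracy in the constant, the converse uses a memoryless $P_2$ and an alphabet of size $O(\log^4(1/v_*))$. Some subclasses of its first source coincide.

**Remark 3.** If $P_2$ is memoryless, a test tailored to $P$ needs only one plan and can finish reading before $x$ arrives. Thus, for memoryless $P_2$, (9) also holds when training must precede the test sequence.

### 3.3. Proof of Theorem 2

We first prove Theorem 1, which gives the upper bound in (9), and then construct sources for the lower bound. Write $c=c(\gamma,\theta)$.

#### 3.3.1. Achievability Part

Suppose that every subclass is far from $Q$. The next lemma says that either their average is also far from $Q$, or one symbol is informative about the subclass.

**Lemma 2.** *For every $c'>c$, there are $\rho\in(0,1]$ and $\gamma'\ge1$, depending only on $\gamma,\theta,c'$, such that*

$$(1+\rho)\,\theta\sum_i\pi(i)\,\mathrm{GJS}(P^i,Q,\gamma)\le\mathrm{GJS}(\bar P,Q,\gamma')+c'\sum_i\pi(i)D(P^i\|\bar P)$$

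*for every probability vector $\pi$ and all $P^1,\dots,P^s,Q\in\mathcal P(\mathcal X)$, where $\bar P=\sum_i\pi(i)P^i$.*

**Proof.** See Appendix B. ∎

**Lemma 3.** *The constant $C(\gamma,\theta,\eta)$ can be chosen so that the following holds. For every pair with $\mathrm{MGJS}(P_1,Q,\gamma)\ge\lambda_0>0$, some plan has value at least $\theta\lambda_0$ and cost less than the rate in (6).*

**Proof.** Choose $c'>c$ and $\alpha\in(0,1)$ with $c'/(1-\alpha)\le c+\eta$. Take $\rho,\gamma'$ from Lemma 2, and put $L=\lceil2/\rho\rceil$ and $\delta=\theta\lambda_0/L$.

Consider one training sequence $Y$. When $P_1(Y^t)>0$, let $\pi_t$ be the posterior distribution of its subclass under $P_1$, and define

$$\bar P_t=\sum_i\pi_t(i)P_1^i,\qquad I_t=\sum_i\pi_t(i)D(P_1^i\|\bar P_t),$$

$$G_t=\mathrm{GJS}(\bar P_t,Q,\gamma'),\qquad M_t=\frac{\gamma'\bar P_t+Q}{1+\gamma'}.$$

The mean of $I_t$ is the conditional mutual information between the subclass and $Y_{t+1}$ given $Y^t$. The chain rule and Lemma 2 therefore give

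$$\sum_{t\ge0}\mathbb E_{P_1}[I_t]\le H(v),\qquad G_t+c'I_t\ge(L+2)\delta.\tag{10}$$

*Stopping rules.* For $k=1,\dots,L$, call time $t\ge0$ *active for $k$* if $P_1(Y^t)>0$ and $G_t\ge(k+1)\delta$. At an active time, let

$$e_{k,t}(a):=\frac{\bar P_t(a)}{M_t(a)}\exp\Bigl\{\frac{D(Q\|M_t)-k\delta}{\gamma'}\Bigr\},$$

with $0/0=0$. At other times, let $e_{k,t}\equiv1$. Define

$$T_k:=\inf\Bigl\{m\ge1:\prod_{t<m}e_{k,t}(Y_{t+1})\ge1/\alpha\Bigr\}.$$

Let $R$ be any distribution with $D(Q\|R)\le k\delta$. At an active time, put $z=D(Q\|M_t)-k\delta$. Jensen's inequality gives

$$\sum_aQ(a)\frac{R(a)}{M_t(a)}\ge e^{D(Q\|M_t)-D(Q\|R)}\ge1+z.$$

Since $\gamma'\bar P_t/M_t+Q/M_t=1+\gamma'$ on the support of $M_t$, it follows that

$$\sum_aR(a)\frac{\bar P_t(a)}{M_t(a)}\le1-\frac z{\gamma'}\le e^{-z/\gamma'}.$$

Thus the product defining $T_k$ is a nonnegative supermartingale under the memoryless source $R$. The maximal inequality yields

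$$R(T_k<\infty)\le\alpha\qquad\text{whenever }D(Q\|R)\le k\delta.\tag{11}$$

*Expected lengths.* We now work under $P_1$. At an active time, the conditional mean of $\log e_{k,t}(Y_{t+1})$ is $(G_t-k\delta)/\gamma'\ge\delta/\gamma'$. At all times,

$$\log e_{k,t}\le\log(1+1/\gamma')+\frac{\log(1+\gamma')}{\gamma'}<2.$$

The logarithm of the product, stopped at $\min\{T_k,K\}$, is therefore at most $2+\log(1/\alpha)$. Take expectations and let $K\to\infty$. The expected number of active times before $T_k$ is then at most $\gamma'(2+\log(1/\alpha))/\delta$.

If $t$ is inactive for $k$, then (10) gives $c'I_t>(L+1-k)\delta$. So $t$ is inactive for at most $c'I_t/\delta$ values of $k$. Adding the active and inactive times and using (10) again,

$$\sum_{k=1}^L\mathbb E_{P_1}[T_k]\le\frac{c'H(v)+L\gamma'(2+\log(1/\alpha))}{\delta}.\tag{12}$$

*The plan.* Set

$$\nu=\frac{\delta}{(1-\alpha)v_*},\qquad\tau_k=\min\{T_k,K\},\qquad E_k=\{T_k\le K\}.$$

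By (12), its cost is less than (6) for every $K$, provided that $C=1+L\gamma'(2+\log(1/\alpha))/(1-\alpha)$.

Put $r_k=P_1(E_k)$. By (12), $r_k\to1$ as $K\to\infty$. If some subclass of $\tilde P_1$ satisfies $D(Q\|\tilde P_1^i)\le k\delta$, then (11) gives $\tilde P_1(E_k)\le1-(1-\alpha)v_*$. Hence

$$D_{\rm b}(r_k\|\tilde P_1(E_k))\ge r_k\log\frac1{1-(1-\alpha)v_*}-h_{\rm b}(r_k)\ge(1-\alpha)v_*$$

for all large $K$, uniformly in $k$ and in such $\tilde P_1$. Fix such a $K$.

Now consider any $\tilde P_1$ and $i$ in (4), and let $D_0=D(Q\|\tilde P_1^i)$. At least $[L-D_0/\delta]^+$ indices $k$ satisfy $D_0\le k\delta$, and each contributes at least $\delta$. The expression in (4) is therefore at least $[L\delta-D_0]^++D_0\ge\theta\lambda_0$. ∎

**Proof of Theorem 1.** The pairs with $\mathrm{MGJS}(P_1,Q,\gamma)\ge\lambda_0$ form a compact set. By Lemma 3, each has a good plan, and each plan is good on a relatively open set. We choose a finite list containing a good plan for every such pair.

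For the analysis, reserve separate training sequences for each plan. Its statistic $\hat r$ is then defined whether or not the plan is executed, and it is independent of $x$.

Suppose that $x$ comes from $P_1^i$. For a fixed plan, the method of types [20] gives

$$\Pr\{(\hat r,q_x)=(r,Q)\}\le\exp\Bigl\{-N\sum_kD_{\rm b}(r_k\|P_1(E_k))-nD(Q\|P_1^i)\Bigr\}\le e^{-nF(r,Q)}.$$

There are at most $(N+1)^L(n+1)^{|\mathcal X|}$ possible pairs $(r,Q)$. So (5) holds for this plan with probability at most $e^{-n\lambda}/J$. Summing over plans and averaging over $i$ proves (7).

Next, suppose that $x$ comes from $Q=P_2^j$, where $\mathrm{MGJS}(P_1,Q,\gamma)\ge\lambda_0$. By the law of large numbers, $(\hat\mu,q_x)\to(P_1,Q)$ in probability. The bad set of some plan is at positive distance from $(P_1,Q)$. Hence the selected plan is good with probability tending to one.

For each good plan, the number of requests divided by $n$ converges in probability to its cost, which is less than $\Gamma$. Also $\hat r_k\to P_1(E_k)$, so lower semicontinuity of $F$ shows that (5) holds with probability tending to one. The test thus outputs 2 with probability tending to one, which proves (8). ∎

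If $\hat\lambda_\gamma(\epsilon)>0$, take $0<\lambda_0<\hat\lambda_\gamma(\epsilon)$. By (2), the right-hand side of (8) is at most $\epsilon$. Letting $\lambda\uparrow\theta\lambda_0$ and $\lambda_0\uparrow\hat\lambda_\gamma(\epsilon)$ gives

$$\lambda^\circ_\Gamma(\epsilon)\ge\theta\hat\lambda_\gamma(\epsilon)\qquad\text{for the rate in (6)}.\tag{13}$$

This is trivial if $\hat\lambda_\gamma(\epsilon)=0$. The upper bound in (9) follows.

#### 3.3.2. Converse Part

We construct subclasses that each use part of a common vocabulary. Their mixture imitates a subclass that uses the whole vocabulary.

Fix a rational $p>1$ and $\sigma\in(0,1)$, and put $I=\sigma\log p$. The alphabet is $\mathcal X=\{0\}\cup\mathcal Y$. For a nonempty $\mathcal A\subseteq\mathcal Y$, let $R_{\mathcal A}$ give mass $1-\sigma$ to the symbol 0 and spread mass $\sigma$ uniformly over $\mathcal A$. Write $R=R_{\mathcal Y}$, and assume that $v(1)=v_*$.

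**Lemma 4.** *Fix $p$, $\sigma$, and $\eta>0$. If $H(v)$ is large enough, there are a set $\mathcal Y$ of size $O(\log^4(1/v_*))$ and a source $P_1\in\mathcal P_v(\mathcal X)$ with subclasses $P_1^i=R_{\mathcal A_i}$, $|\mathcal A_i|=|\mathcal Y|/p$, having the following property. Let $\tilde P_1$ be obtained by replacing the first subclass with $R$, and let $\Lambda(y)=\log(P_1(y)/\tilde P_1(y))$. Then $\Lambda\le\log2$, and every bounded stopping time $\tau$ satisfies*

$$\mathbb E_{P_1}[\Lambda(Y^\tau)]\le\kappa\,\mathbb E_{P_1}[\tau],\qquad\kappa:=(1+3\eta)\frac{v_*I}{H(v)}.\tag{14}$$

**Proof.** See Appendix C. ∎

The next lemma extends this bound for one sequence to tests that move freely between sequences.

**Lemma 5.** *For the source $P_1$ of Lemma 4, any memoryless $P_2=Q$, and any $\epsilon\in[0,1)$,*

$$\lambda^\circ_\Gamma(\epsilon)\le D(Q\|R)+\kappa\Gamma.\tag{15}$$

**Proof.** Fix $b>0$, and put $\Lambda_b=\max\{\Lambda,-b\}$ and $\kappa_b=\kappa+e^{-b}$. We have $\Lambda_b-\Lambda\le e^{-b-\Lambda}$ and $\mathbb E_{P_1}[e^{-\Lambda(Y^\tau)}]\le1$. Hence (14) gives

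$$\mathbb E_{P_1}[\Lambda_b(Y^\tau)]\le\kappa_b\,\mathbb E_{P_1}[\tau]$$

when $\tau\ge1$. This also holds when $\tau\equiv0$.

For a string $y$ with $P_1(y)>0$, define

$$U(y):=\sup_\tau\ \mathbb E_{P_1}\bigl[\Lambda_b(Y^\tau)-\kappa_b(\tau-|y|)\ \big|\ Y^{|y|}=y\bigr],$$

where $\tau\ge|y|$ ranges over bounded stopping times. Then $U$ vanishes at the empty string, and $\Lambda_b\le U\le\log2$. Reading one more symbol and then using a nearly optimal stopping time shows that

$$\sum_aP_1(a|y)\,U(ya)\le U(y)+\kappa_b.\tag{16}$$

Let $\mathbb P$ be the law of everything the test observes when the sources are $(P_1,Q)$ and $x$ comes from $Q$. Let $y_m$ be the part of the $m$-th training sequence from the first source that has been read so far. Given all observations, the next symbol of this sequence has law $P_1(\cdot|y_m)$. By (16),

$$\sum_m\bigl(U(y_m)-\kappa_b|y_m|\bigr)$$

is a supermartingale indexed by the requests. It starts at zero, and its increments are bounded independently of $n$. For each $\zeta>0$, Azuma's inequality shows that, when the test stops,

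$$\sum_m\Lambda(y_m)\le\sum_mU(y_m)\le n(\kappa_b\Gamma+\zeta)$$

with $\mathbb P$-probability tending to one.

Let $\tilde{\mathbb P}$ be the corresponding law when the sources are $(\tilde P_1,Q)$ and $x$ comes from $R$. The test's own choices and the data from the second source cancel in the likelihood ratio, so

$$\log\frac{d\mathbb P}{d\tilde{\mathbb P}}=\log\frac{Q(x)}{R(x)}+\sum_m\Lambda(y_m).$$

This is at most $n(D(Q\|R)+\kappa_b\Gamma+2\zeta)$ with $\mathbb P$-probability tending to one. Since $R$ is a subclass of $\tilde P_1$ with weight $v_*$,

$$\beta_1(\phi^n|\tilde P_1,Q)\ge v_*\tilde{\mathbb P}\{\phi^n=2\}\ge v_*\bigl(1-\beta_2(\phi^n|P_1,Q)-o(1)\bigr)e^{-n(D(Q\|R)+\kappa_b\Gamma+2\zeta)}.$$

Letting $n\to\infty$, $\zeta\to0$, and $b\to\infty$ proves (15). ∎

Now fix $q>0$ and take $\sigma<\min\{1,1/q\}$. Let $Q$ give mass $1-\sigma q$ to 0 and spread mass $\sigma q$ uniformly over $\mathcal Y$. Dropping the contribution of the symbol 0 to the GJS divergence, we obtain from (2)

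$$\hat\lambda_\gamma(\epsilon)=\mathrm{MGJS}(P_1,Q,\gamma)\ge\sigma A(p,q).\tag{17}$$

The elementary bound $d(z,z')\le(z-z')^2/z'$ gives

$$D(Q\|R)=\sigma f(q)+d(1-\sigma q,1-\sigma)\le\sigma f(q)+\frac{\sigma^2(q-1)^2}{1-\sigma}.$$

If $\lambda^\circ_\Gamma(\epsilon)\ge\theta\hat\lambda_\gamma(\epsilon)$, then (15) and (17) imply

$$\frac{\Gamma v_*}{H(v)}\ge\frac{\theta A(p,q)-f(q)-\sigma(q-1)^2/(1-\sigma)}{(1+3\eta)\log p}.$$

This holds whenever $H(v)$ exceeds a threshold depending only on $p,\sigma,\eta$. By continuity, rational values of $p$ suffice in (3). The right-hand side can therefore be made arbitrarily close to $c$. This completes the proof of Theorem 2. ∎

### 3.4. Maximum Error Exponent at the Original Training Rate

We next keep the rate at $\Gamma=s\gamma$, the value used by labeled training.

**Theorem 3.** *Fix $\gamma>0$ and $\epsilon\in[0,1)$. As $H(v)\to\infty$,*

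$$\inf\frac{\lambda^\circ_{s\gamma}(\epsilon)}{\hat\lambda_\gamma(\epsilon)}=(1+o(1))\,\frac{\gamma}{\log(1+\gamma)}\cdot\frac{s\,v_*}{H(v)},$$

*where the infimum is over finite alphabets, $P_1\in\mathcal P_v(\mathcal X)$, and $P_2$ with $\hat\lambda_\gamma(\epsilon)>0$.*

**Proof.** Take $q=1$ in the converse construction, so that $Q=R$. Since $A(p,1)\ge(1-1/p)\ell$, (15) and (17) bound the ratio from above by

$$(1+3\eta)\,\frac{s\gamma v_*}{\ell H(v)}\cdot\frac{\log p}{1-1/p}.$$

Letting $p\downarrow1$ and $\eta\downarrow0$ after $H(v)\to\infty$ gives the upper bound.

For the lower bound, take $\theta=\min\{1,1/\ell\}$, so that $c=\theta\ell$ by Lemma 1. Let $\Gamma$ be the rate in (6). Since $sv_*\le1$, we have $s\gamma<\Gamma$ for large $H(v)$. Applying a test of rate $\Gamma$ to the first $\lfloor ns\gamma/\Gamma\rfloor$ symbols of $x$ gives a test of rate $s\gamma$. By (13),

$$\frac{\lambda^\circ_{s\gamma}(\epsilon)}{\hat\lambda_\gamma(\epsilon)}\ge\frac{s\gamma\theta}{\Gamma}=\frac{s\gamma v_*\,\theta}{(\theta\ell+\eta)H(v)+C}.$$

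As $\eta>0$ is arbitrary, the claim follows. ∎

## 4. Training Sequences of Prescribed Lengths

By Theorem 1, one finite rate suffices however close the two sources are. This fails when the training lengths are chosen in advance.

For each $n$, fix lengths $N_1,N_2,\dots$ with $\sum_mN_m\le\Gamma n$. The test receives independent outputs of $P_1$ with these lengths. The decision rule may be tailored to the sources, but the lengths may not.

**Theorem 4.** *Let $s\ge3$ and $\mathcal X=\{-1,1\}$. Let every subclass of $P_1$ be uniform, and let $P_2$ be memoryless with mean $z\in(0,1/2]$. Let $\lambda(z)$ be the maximum exponent at level $\epsilon$ for the prescribed lengths. Then, for every $z_0\in(0,1/2)$,*

$$\inf_{z_0\le z\le1/2}\frac{\lambda(z)}{\hat\lambda_\gamma(\epsilon)}\le\frac{2(1+\gamma)\,\Gamma}{\gamma(1-\epsilon)\,v_*\log(1/(2z_0))}.$$

*In particular, no finite $\Gamma$ guarantees a positive fraction of the labeled exponent for all sources.*

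**Proof.** Assume that $v(1)=v_*$. Let the subclasses of $\tilde P_1$ have means $z_1=z$, $z_2=-zv(1)/v(2)$, and $z_i=0$ for $i\ge3$. For strings of length $N$,

$$h(y):=\frac{\tilde P_1(y)}{P_1(y)}=\sum_iv(i)\prod_{t=1}^N(1+z_iy_t)\ge v_*.$$

Let $D_N$ be the divergence $D(P_1\|\tilde P_1)$ on such strings. Then $D_N\le\log(1/v_*)$. Since $\sum_iv(i)z_i=0$ and $|z_i|\le z$, expanding $h$ in orthonormal monomials also gives

$$D_N\le\mathbb E_{P_1}\frac{(h-1)^2}h\le\frac1{v_*}\sum_{k\ge2}\binom Nkz^{2k}.$$

The last sum is at most $N^2z^4$ when $Nz^2\le1$. Hence $D_N\le\min\{1,N^2z^4\}/v_*$ for all $N$.

The source $P_2$ is the first subclass of $\tilde P_1$. Data processing therefore gives

$$\bigl(1-\beta_2(\phi^n|P_1,P_2)\bigr)\log\frac{v_*}{\beta_1(\phi^n|\tilde P_1,P_2)}-\log2\le\sum_mD_{N_m},$$

and so

$$(1-\epsilon)\lambda(z)\le\psi(z):=\liminf_{n\to\infty}\frac1{nv_*}\sum_m\min\{1,N_m^2z^4\}.$$

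Since $\int_0^\infty\min\{1,N^2z^4\}z^{-3}dz=N$, Fatou's lemma yields $\int_0^\infty\psi(z)z^{-3}dz\le\Gamma/v_*$. It follows that

$$\inf_{z_0\le z\le1/2}\frac{\psi(z)}{z^2}\le\frac{\Gamma}{v_*\log(1/(2z_0))}.$$

Finally, (2) and Pinsker's inequality give $\hat\lambda_\gamma(\epsilon)\ge\gamma z^2/(2(1+\gamma))$. ∎

## 5. Numerical Examples

Let $\gamma=\theta=1$, so that $c=\log2$. The table gives the leading terms of Theorems 2 and 3 as $s\to\infty$, with rounded constants. For Zipf weights, we use $H(v)\sim\frac12\log s$ and $1/v_*\sim s\log s$.

| Weights | Labeled rate | Unlabeled rate $\Gamma^*$ | Worst-case fraction at rate $s$ |
|---|---|---|---|
| $v(i)=1/s$ | $s$ | $0.693\,s\log s$ | $1.443/\log s$ |
| $v(i)\propto1/i$ | $s$ | $0.347\,s\log^2s$ | $2.885/\log^2s$ |

The closed form in Lemma 1 does not extend to all $\gamma$. For $\gamma=100$, the choice $p=2$, $q=41$ in (3) gives $c(100,1)>33$, whereas $\log101<4.7$.

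## 6. Conclusions

We determined the worst-case training rate needed to retain the exponent of [3] without subclass labels, including its leading constant as $H(v)\to\infty$. The weights, which are absent from the labeled exponent, enter this rate through $H(v)/v_*$. For equal weights, removing the labels costs a factor of order $\log s$, either in training data or in the exponent.

These are worst-case results. The exact unlabeled exponent of a given pair of sources, the worst case on a fixed alphabet, and the second-order terms remain open.

## Appendix A

**Proof of Lemma 1.** Differentiating (1) gives

$$\partial_p^2g_\gamma=\frac{\gamma q}{p(\gamma p+q)},\qquad\partial_q^2g_\gamma=\frac{\gamma p}{q(\gamma p+q)}.\tag{A1}$$

Let $\Phi(p)=\ell f(p)-g_\gamma(p,1)$. Then $\Phi(0)=\Phi(1)=\Phi'(1)=0$, and $p\Phi''(p)=\ell-\gamma/(1+\gamma p)$. Since $\gamma/(1+\gamma)<\ell<\gamma$, there is $p_0\in(0,1)$ such that $\Phi$ is concave on $[0,p_0]$ and convex on $[p_0,\infty)$. Convexity gives $\Phi\ge0$ on the second interval, and concavity then gives $\Phi\ge0$ on the first.

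By homogeneity and the identity $g_\gamma(p,q)=\gamma g_{1/\gamma}(q,p)$, we conclude that

$$g_\gamma(p,q)\le\ell\,d(p,q),\qquad g_\gamma(1,q)\le\vartheta f(q),\quad\text{where }\vartheta:=\gamma\log(1+1/\gamma)<1.\tag{A2}$$

Every finitely valued random variable $Z\ge0$ with mean one satisfies

$$\mathbb E\,d(Z,m)=\mathbb Ef(Z)+d(1,m)\qquad(m>0).\tag{A3}$$

Take $Z\in\{0,p\}$ with mean one. Then $\mathbb Eg_\gamma(Z,q)=A(p,q)$ and $\mathbb Ef(Z)=\log p$.

Setting $m=1$ in (1) gives $A(p,q)\le\gamma\log p+f(q)$, so $c\le\theta\gamma$. Setting $q=1$ in (3) and letting $p\downarrow1$ gives $c\ge\theta\ell$.

It remains to treat $\theta\ell\le1$. For $q\ge1$, comparing second derivatives shows that $d(1,q)\le f(q)$. Then (A2) and (A3) give

$$A(p,q)\le\ell\log p+\ell f(q).$$

For $q<1$, the function $g_\gamma(\cdot,1)-g_\gamma(\cdot,q)$ is convex by (A1). Jensen's inequality and (A2) give

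$$A(p,q)\le\mathbb Eg_\gamma(Z,1)+g_\gamma(1,q)\le\ell\log p+f(q).$$

In both cases, $\theta A(p,q)-f(q)\le\theta\ell\log p$. ∎

## Appendix B

**Proof of Lemma 2.** Let $Z\ge0$ be finitely valued with mean one, and let $q\ge0$. Put $X=\theta\,\mathbb Eg_\gamma(Z,q)$ and $B=\mathbb Ef(Z)$. We first show that

$$X\le f(q)+cB,\qquad X\le\vartheta f(q)+\gamma B,\qquad X\le1+\ell q.\tag{A4}$$

By continuity, we may assume that $q>0$.

For the first bound, let $\varphi(p)=\theta g_\gamma(p,q)-cf(p)$. By (A1), $p\varphi''(p)$ is decreasing and eventually negative. So $\varphi$ is convex on $[0,p_0]$ and concave on $[p_0,\infty)$ for some $p_0\ge0$. Spread the values of $Z$ in $(0,p_0)$ to the two endpoints, preserving the mean. Then replace all nonzero values by their conditional mean. Neither operation decreases $\mathbb E\varphi(Z)$.

The resulting variable takes values in $\{0,p\}$ for some $p\ge1$. For this variable, $\mathbb E\varphi\le f(q)$ holds by (3) if $p>1$ and by (A2) if $p=1$.

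The second bound follows by taking $m=(\gamma+q)/(1+\gamma)$ in (1) and applying (A3) and (A2). The third follows from $g_\gamma(p,q)\le\vartheta p+\ell q$, which is immediate from (1).

Choose $\xi\in(0,1)$ with $c+\xi\gamma<c'$. Then choose $\rho\in(0,1]$ such that

$$\chi:=(1+\rho)\bigl(1-\xi(1-\vartheta)\bigr)<1,\qquad(1+\rho)(c+\xi\gamma)\le c'.$$

Combining the first two bounds in (A4) with weights $1-\xi$ and $\xi$ gives

$$(1+\rho)X\le\chi f(q)+c'B.\tag{A5}$$

Let $\gamma_1=(1+\gamma)^3-1$. Since $g_{\gamma_1}(1,q)/q\to3\ell$ as $q\to\infty$, there is $q_0\ge1$ with $g_{\gamma_1}(1,q)\ge2(1+\ell q)$ for $q\ge q_0$. Choose $\gamma'\ge\max\{1,\gamma_1\}$ with $\gamma'/(\gamma'+q_0)\ge\chi$.

Both $g_{\gamma'}(1,\cdot)$ and $f$ vanish at 1 together with their first derivatives. By (A1), $g_{\gamma'}(1,q)\ge\chi f(q)$ on $[0,q_0]$. Using (A5) for $q\le q_0$ and the third bound in (A4) for $q>q_0$, we obtain

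$$(1+\rho)\,\theta\,\mathbb Eg_\gamma(Z,q)\le g_{\gamma'}(1,q)+c'\,\mathbb Ef(Z).\tag{A6}$$

For each symbol $a$ with $\bar P(a)>0$, apply (A6) with $q=Q(a)/\bar P(a)$ and $Z=P^i(a)/\bar P(a)$, where $i$ has law $\pi$. Multiply the result by $\bar P(a)$. For symbols with $\bar P(a)=0$, use $(1+\rho)\theta\ell\,Q(a)\le\log(1+\gamma')\,Q(a)$. Summing over $a$ proves the lemma. ∎

## Appendix C

**Proof of Lemma 4.** Write $H=H(v)$ and $I'=(1+2\eta)I$. All limits are taken as $H\to\infty$ with $p,\sigma,\eta$ fixed, and they are uniform in $v$ and $\tau$. We may assume that $v_*\le1/4$.

*Step 1: Clusters.* Let $i_0$ be the least index with $v(1)+\dots+v(i_0)\ge\sqrt{v_*}$. Put the subclasses $1,\dots,i_0$ into one cluster, and let every other subclass form its own cluster. Subclasses in one cluster will have the same distribution. By the grouping rule for entropy, the cluster weights $\omega_j$ satisfy

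$$H(\omega)\ge H-\log2-\sqrt{v_*}\log s\ge H-2,$$

where we used $s\le1/v_*$.

For $t\ge1$, let

$$\mathcal S_t=\{j:\omega_j\le e^{-I't}\},\qquad W_t=\sum_{j\in\mathcal S_t}\omega_j.$$

Then

$$\sum_{t\ge1}W_t=\sum_j\omega_j\Bigl\lfloor\frac{\log(1/\omega_j)}{I'}\Bigr\rfloor\ge\frac{H-2}{I'}-1.$$

Let $t_1=\lceil\sqrt H\rceil$, and let $t_2$ be the largest $t$ with $W_t\ge t^{-2}$. It exists for large $H$, because $\sum_tt^{-2}<2$ and $W_t$ is eventually zero. The terms with $t<t_1$ or $t>t_2$ sum to at most $t_1+2$. Hence

$$t_2\ge\Sigma:=\sum_{t=t_1}^{t_2}W_t\ge(1-o(1))\frac H{I'}.\tag{A7}$$

Since $\mathcal S_{t_2}$ is nonempty,

$$v_*\le e^{-I't_2}.\tag{A8}$$

*Step 2: Vocabularies.* Fix a positive integer $m$ such that $m/p$ is an integer. Let $\mathcal Y$ be an array with $t_2^4$ rows of $m$ symbols each. By (A8), $|\mathcal Y|=O(\log^4(1/v_*))$.

For each cluster and each row, independently select $m/p$ symbols of the row uniformly at random. Let $\mathcal V_j$ be the set of symbols selected for cluster $j$. Give all subclasses in this cluster the distribution $R_{\mathcal V_j}$.

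Call $y\in\mathcal X^t$ *regular* if its nonzero symbols lie in distinct rows and their number $N(y)$ is at most $(1+\eta)\sigma t$. By the union bound and Hoeffding's inequality, irregular strings have $R$-probability at most $t^2/t_2^4+e^{-2\eta^2\sigma^2t}$.

For regular $y$, the ratios $R_{\mathcal V_j}(y)/R(y)$ are independent over $j$. Each equals $p^{N(y)}$ with probability $p^{-N(y)}$, and zero otherwise. Thus

$$\sum_{j\in\mathcal S_t}\omega_j\frac{R_{\mathcal V_j}(y)}{R(y)}$$

has mean $W_t$ and variance at most $e^{-I't}e^{(1+\eta)It}=e^{-\eta It}$. This sum is at most $P_1(y)/R(y)$.

Define

$$\Delta_t:=\sum_{y\in\mathcal X^t}\bigl[W_tR(y)-P_1(y)\bigr]^+.$$

Averaging over the vocabularies and treating regular and irregular strings separately gives

$$\mathbb E\Delta_t\le W_t\frac{t^2}{t_2^4}+2e^{-b_0t},\qquad b_0:=\min\{2\eta^2\sigma^2,\ \eta I/2\}.$$

Let $\Delta:=\sum_{t=t_1}^{t_2}\Delta_t+t_2\Delta_{t_2}/W_{t_2}$. Since $W_{t_2}\ge t_2^{-2}$,

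$$\mathbb E\Delta\le\frac2{t_2}+2\sum_{t\ge t_1}e^{-b_0t}+2t_2^3e^{-b_0t_2}=o(1).$$

Fix vocabularies with $\Delta\le\mathbb E\Delta$. Every event $E$ determined by the first $t$ symbols satisfies

$$P_1(E)\ge W_tR(E)-\Delta_t.\tag{A9}$$

*Step 3: The cost of reading.* Inequality (14) is trivial if $\tau\equiv0$, so let $\tau\ge1$. Put $r=R(\tau\ge t_2)$. By (A9),

$$\mathbb E_{P_1}[\tau]\ge\sum_{t=t_1}^{t_2}P_1(\tau\ge t)\ge r\Sigma-\Delta.$$

Since $\tau\ge1$, this implies

$$r\le(1+\Delta)\,\frac{\mathbb E_{P_1}[\tau]}{\Sigma}.\tag{A10}$$

*Step 4: The information obtained.* On every string,

$$\tilde P_1=P_1+v_*(R-P_1^1),\qquad P_1\ge\sqrt{v_*}\,P_1^1.$$

Hence $\tilde P_1\ge P_1/2$, which proves $\Lambda\le\log2$.

Let $\mathcal T$ be the set of strings at which $\tau$ stops. Each of $P_1$, $\tilde P_1$, $P_1^1$, and $R$ is a probability distribution on $\mathcal T$. Therefore

$$\mathbb E_{P_1}[\Lambda(Y^\tau)]=\sum_{y\in\mathcal T}d\bigl(P_1(y),\tilde P_1(y)\bigr)\le v_*^2\sum_{y\in\mathcal T}\frac{(R(y)-P_1^1(y))^2}{\tilde P_1(y)}.$$

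Where $R\le P_1^1$, use $\tilde P_1\ge\sqrt{v_*}\,P_1^1/2$. Elsewhere, use $\tilde P_1\ge\max\{v_*R,P_1\}$. This gives

$$\mathbb E_{P_1}[\Lambda(Y^\tau)]\le2v_*^{3/2}+v_*\sum_{y\in\mathcal T}R(y)\min\Bigl\{1,\frac{v_*R(y)}{P_1(y)}\Bigr\}.\tag{A11}$$

We divide the last sum into three parts.

- Strings of length at least $t_2$ contribute at most $r$.
- Shorter strings with $P_1(y)\ge W_{t_2}R(y)/2$ contribute at most $2v_*/W_{t_2}\le2v_*t_2^2$.
- The remaining strings define an event $E$, determined by the first $t_2$ symbols, with $P_1(E)\le W_{t_2}R(E)/2$. By (A9), they contribute at most $R(E)\le2\Delta_{t_2}/W_{t_2}\le2\Delta/t_2$.

By (A7) and (A8), each of $\sqrt{v_*}$, $v_*t_2^2$, and $\Delta/t_2$ is $o(1/\Sigma)$. Combining (A7), (A10), and (A11), and using $\tau\ge1$, we obtain

$$\mathbb E_{P_1}[\Lambda(Y^\tau)]\le(1+o(1))\frac{v_*}{\Sigma}\,\mathbb E_{P_1}[\tau]\le(1+o(1))\frac{v_*I'}H\,\mathbb E_{P_1}[\tau].$$

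For large $H$, this implies (14). ∎
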